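# Dynamic Clipping Is Necessary and Sufficient for Optimal Private Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private gradient methods clip each per-example gradient, and experiments suggest that the clipping threshold should decay during training. The usual explanation is that gradients shrink. We prove that varying the threshold improves the rate of convergence even when they do not, and we determine by how much.

For convex objectives whose per-example gradients have a bounded $k$-th moment, we find the optimal error, up to logarithms, on every convex domain and for every set of permitted thresholds. With unrestricted thresholds, clipped gradient methods are optimal among all algorithms satisfying $\mu$-Gaussian differential privacy. With a fixed threshold they can be polynomially worse, whatever the optimizer and noise schedule. For $N$ records and $k=2$, there is a domain on which the best error with $J$ thresholds is $\tilde\Theta((N\mu)^{-J/(2J+1)})$.

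We also show that near a minimum with Hessian $H$, the optimal error is governed by the Schatten norm of $H^{-1}$ of order $k/(k-1)$. Plain noisy gradient descent attains it with an explicit schedule of decaying thresholds and growing per-step privacy costs.

## 1 Introduction

DP-SGD (Abadi et al., 2016) clips per-example gradients at a threshold $C$ and adds Gaussian noise proportional to $C$. Du et al. (2021) proposed *dynamic DP-SGD*, in which the threshold $C_t$ decays and the per-step privacy cost $\mu_t$ grows. Both changes improved accuracy in their experiments. Their analysis, however, gives the same order of convergence as for constant schedules, and they leave the choice of schedule to experiment.

Can a schedule achieve a rate that no fixed threshold achieves? If so, which schedule is best, and could another private algorithm do better? We answer these questions when the gradient norms obey a moment bound, so that clipping trades bias against noise. Our contributions are as follows.

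- We characterize the minimax error of clipped gradient methods on every convex domain, for every set of permitted thresholds (Theorem 1). Unrestricted thresholds match the best private algorithm of any kind. This also gives the minimax rate of private heavy-tailed stochastic convex optimization on every convex domain (Corollary 2).
- We prove a strict hierarchy. On one ellipsoid, each additional threshold improves the exponent of $N$, and geometrically spaced thresholds are optimal (Corollary 1).
- We give a closed-form schedule for the general algorithm of Du et al. whose last iterate is near-optimal for every Hessian, without estimating the Hessian (Theorem 2). Every fixed-threshold method can lose a polynomial factor, even if it knows the Hessian (Theorem 3).

## 2 Gaussian Differential Privacy and Clipped Gradient Methods

A dataset consists of $N\ge2$ differentiable losses $f_1,\dots,f_N$ with average $L$. Neighboring datasets differ in one loss. An algorithm is $\mu$-GDP if its outputs on neighbors are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ (Dong et al., 2022).

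Throughout, $0<\mu\le1$, $k>1$ and $q=k/(k-1)$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $k$. A tilde also hides logarithms.

Let $\mathrm{CL}(g;C)=g\min\{1,C/\|g\|\}$. A *query* $(\theta_t,C_t,\mu_t)$ returns
$$
\tilde g_t=\frac1N\sum_{i=1}^N\mathrm{CL}(\nabla f_i(\theta_t);C_t)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma_t^2I),\quad \sigma_t=\frac{2C_t}{N\mu_t}.
$$

**Definition 1.** Let $\mathcal C\subseteq(0,\infty)$ be a nonempty set, chosen before the data are seen. A *$\mathcal C$-clipped method* makes finitely many adaptive queries with $C_t\in\mathcal C$ and $\sum_t\mu_t^2\le\mu^2$. It outputs an arbitrary randomized function of the answers.

This allows any step sizes, momentum, averaging, Adam-type updates and adaptive noise levels. If the $\mu_t$ are set in advance, as in our algorithms, the method is $\mu$-GDP by composition.

If two datasets differ in $j$ records, the output laws $P,P'$ satisfy
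$$
\mathrm{KL}(P\|P')\le j^2\mu^2/2. \tag{1}
$$
For $\mu$-GDP algorithms this holds because groups of size $j$ are $j\mu$-GDP (Dong et al., 2022). For clipped methods it follows from the chain rule.

**Motivation.** Suppose that
$$
\frac1N\sum_{i=1}^N\|\nabla f_i(\theta)\|^k\le G^k. \tag{2}
$$
Since $(x-C)_+\le x^kC^{1-k}$, clipping causes a bias of norm at most $G^kC^{1-k}$. All of this bias may lie in one direction, whereas the noise affects every direction. The error in estimating $m$ components of the gradient is therefore described by
$$
\psi(m,C)=\min\Big\{G,\ G^kC^{1-k}+\frac{C\sqrt m}{N\mu}\Big\},\qquad \psi_{\mathcal C}(m)=\inf_{C\in\mathcal C}\psi(m,C).
$$
Bias and noise balance at $C=G(N\mu/\sqrt m)^{1/k}$, which gives
$$
\psi_{(0,\infty)}(m)\asymp G\min\{1,\sqrt m/(N\mu)\}^{1/q}. \tag{3}
$$
Thus a few flat directions call for a large threshold, and many steep directions call for a small one. Gradient descent can serve both. The flat directions accumulate the whole run, while the steep directions remember only its last steps.

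## 3 Dynamic Clipping Algorithms

### 3.1 Remaining-Time Schedule

Our first algorithm is the general dynamic DP-SGD of Du et al. (2021, Algorithm 3) with full batches and a new schedule. It lets the clipping bias grow like the inverse square root of the remaining training time.

> **Algorithm 1.** Input: $\theta_1$, step size $\eta$, horizon $T$, target error $r$. Let $\Gamma=\sum_{j=1}^T1/j$.
>
> For $t=1,\dots,T$:
> 1. Set $u_t=\eta(T-t+1)$ and
> $$C_t=2G\Big(\frac{G^2u_t}{r}\Big)^{(q-1)/2},\qquad \mu_t^2=\frac{\mu^2}{\Gamma\,(T-t+1)}.$$
> 2. Query $(\theta_t,C_t,\mu_t)$ and set $\theta_{t+1}=\theta_t-\eta\tilde g_t$.
>
> Output $\theta_{T+1}$.

### 3.2 Multi-Scale Sweep

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D>0$. For $0<\alpha\le D$, consider subsets of $\Theta\cap B(c,\alpha)$, with $c\in\Theta$, whose pairwise distances exceed $\alpha/2$. The *local entropy* $m(\alpha)$ is the logarithm of the largest size of such a set. We have $m(\alpha)\ge\log2$. Shrinking a set toward $c$ shows that $m$ is nonincreasing.

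Put $\Lambda=\lceil\log_2N\rceil$, $\alpha_j=2^{-j}D$ and $m_j=m(\alpha_j)$. Build a tree of depth $\Lambda$, rooted at any point of $\Theta$. The children of a node $c$ at depth $j$ form a maximal subset of $\Theta\cap B(c,\alpha_j)$ with pairwise distances exceeding $\alpha_{j+1}$.

> **Algorithm 2.** Let $T=N^2$ and $\bar\mu=\mu/\sqrt{T\Lambda}$. For $0\le j<\Lambda$, choose $C_j\in\mathcal C$ with $\psi(m_j,C_j)\le2\psi_{\mathcal C}(m_j)$, and set
> $$\sigma_j=\frac{2C_j}{N\bar\mu},\qquad \gamma_j^2=\frac{m_j}{8\alpha_j^2T(\sigma_j^2+G^2)}.$$
> Each internal node starts with uniform weights on its children. For $t=1,\dots,T$:
> 1. Each leaf predicts itself. Each internal node $c$ predicts the weighted average $p_t(c)$ of its children's predictions. Let $\theta_t$ be the root's prediction.
> 2. For $j=0,\dots,\Lambda-1$, query $(\theta_t,C_j,\bar\mu)$ to obtain $\tilde g_{t,j}$.
> 3. Each node $c$ at depth $j$ multiplies the weight of each child $c'$ by $\exp(-\gamma_j\langle\tilde g_{t,j},p_t(c')-p_t(c)\rangle)$ and renormalizes.
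>
> Output $\frac1T\sum_t\theta_t$.

With unrestricted thresholds we may take $C_j=G(N\mu/\sqrt{m_j})^{1/k}$. Each round is then one decaying sweep of thresholds.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 Arbitrary Convex Domains

Call a dataset *admissible* if $L$ is convex and (2) holds on $\Theta$. The *risk* of an algorithm with output $\hat\theta\in\Theta$ is the supremum of $\mathbb EL(\hat\theta)-\min_\Theta L$ over admissible datasets. Define
$$
R(\mathcal C)=\sup_{0<\alpha\le D}\alpha\,\psi_{\mathcal C}(m(\alpha)),\qquad
R_*=G\sup_{0<\alpha\le D}\alpha\min\Big\{1,\frac{\sqrt{m(\alpha)}}{N\mu}\Big\}^{1/q}.
$$
By (3), $R((0,\infty))\asymp R_*$.

**Theorem 1.** *For every $\Theta$ and every $\mathcal C$:*

*(a) Algorithm 2 is a $\mu$-GDP, $\mathcal C$-clipped method with risk $\lesssim\Lambda^{3/2}R(\mathcal C)$.*

*(b) Every $\mathcal C$-clipped method has risk $\gtrsim R(\mathcal C)$.*

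*(c) Every $\mu$-GDP algorithm has risk $\gtrsim R_*$.*

*The lower bounds hold even if every $f_i$ is convex and smooth.*

**Remark on the value of a schedule.** Up to logarithms, the best fixed threshold has risk $\inf_C\sup_\alpha\alpha\psi(m(\alpha),C)$. The best schedule has risk $\sup_\alpha\inf_C\alpha\psi(m(\alpha),C)$. On a Euclidean ball, $m(\alpha)\asymp d$ for all $\alpha\le D/2$, and the two agree. Worst-case analysis over balls therefore cannot detect the benefit. On other domains the gap is polynomial.

**Corollary 1.** *Let $G=1$, $d\ge(N\mu)^2\ge1$ and $\Theta=\{\theta:\sum_ii^{1/q}\theta_i^2\le1\}$. Then $R_*\asymp(N\mu)^{-1/q}$, and for every $J\ge1$,*
$$
\inf_{|\mathcal C|\le J}R(\mathcal C)\asymp(N\mu)^{-J/(qJ+q-1)}.
$$
*A geometric sequence of thresholds attains this order.*

For $k=2$, the exponents with one, two and three thresholds are $1/3$, $2/5$ and $3/7$. The optimal exponent is $1/2$.

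The same complexity governs population risk.

**Corollary 2.** *Let $k\ge2$. Suppose the losses are convex and i.i.d., with $\mathbb E\sup_{\theta\in\Theta}\|\nabla f_i(\theta)\|^k\le G^k$. The minimax excess population risk of $\mu$-GDP algorithms is $GD/\sqrt N+R_*$, up to factors polylogarithmic in $N$.*

### 4.2 Unknown Local Curvature

Let $H\succ0$ have eigenvalues $\lambda=h_1\le\dots\le h_d=Q$, and put $\kappa=Q/\lambda$. Let $M\ge0$ and $\rho=\min\{G/\lambda,\lambda/(4M)\}$, with $1/0=\infty$. We assume that on the ball $B(\theta^*,2\rho)$,
$$
\|\nabla L(\theta)-H(\theta-\theta^*)\|\le M\|\theta-\theta^*\|^2, \tag{4}
$$
$$
\frac1N\sum_i\big(\|\nabla f_i(\theta)\|-2\|\nabla L(\theta)\|\big)_+^k\le G^k. \tag{5}
$$
Condition (5) follows from (2), and also from a bound on the central $k$-th moment. The individual losses need not be convex. Define
$$
r_H=G^2\,\|H^{-1}\|_q\,(N\mu)^{-2/q},\qquad \|H^{-1}\|_q=(\operatorname{tr}H^{-q})^{1/q}.
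$$

**Theorem 2.** *There is a constant $c_0=c_0(k)$ with the following property. Assume (4), (5), $\|\theta_1-\theta^*\|\le\rho$ and $\|H(\theta_1-\theta^*)\|\le G$. Let $\beta\in(0,1)$ and $\ell=\log(8\kappa N/\beta)$. Suppose that*
$$
(N\mu)^2\ge\ell^{c_0}\frac{\operatorname{tr}H}{\lambda},\qquad
r_H\le r\le\ell^{-c_0}\min\Big\{\frac{G^2}{Q},\frac{G^2}{\lambda^2\operatorname{tr}H^{-1}},\frac{\lambda}{(M\operatorname{tr}H^{-1})^2}\Big\}. \tag{6}
$$
*Then Algorithm 1 with $\eta=1/Q$ and $T=\lceil2\kappa\ell\rceil+1$ is $\mu$-GDP, and with probability at least $1-\beta$,*
$$
L(\theta_{T+1})-L(\theta^*)\lesssim\ell^2r.
$$

For $r=r_H$, condition (6) holds once $N\mu$ is large enough. The algorithm depends on $H$ only through $\eta$, $T$ and the scalar $r$, which replaces the threshold as the parameter to be tuned.

For the lower bounds, let $\mathcal Q(H)$ consist of the datasets of convex losses that satisfy (5) on all of $\mathbb R^d$ and have $L(\theta)=\frac12\theta^\top H\theta-\langle w,\theta\rangle$ with $\|w\|\le G$. These meet the assumptions on the losses and the starting point in Theorem 2, with $M=0$ and $\theta_1=0$.

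**Theorem 3.** *Let $H$ be known to the algorithm. For each algorithm below, some dataset in $\mathcal Q(H)$ forces the stated excess loss with probability at least $1/4$.*

*(a) If $N\mu\ge\sqrt d$, every $\mu$-GDP algorithm has excess loss $\gtrsim r_H/(1+\log d)^{1/q}$.*

*(b) For every $C$, every $\{C\}$-clipped method has excess loss*
$$
\gtrsim G^2\min\Big\{\frac1Q,\ \lambda^{-1/k}\Big(\frac{\operatorname{tr}H^{-1}}{(1+\log d)(N\mu)^2}\Big)^{1/q}\Big\}.
$$

**Remark on convergence rate.** Up to logarithms, the gap between (a) and (b) is the slack in the inequality $\operatorname{tr}H^{-q}\le\lambda^{1-q}\operatorname{tr}H^{-1}$. Take $k=2$, $G=1$, $h_i=\sqrt i$, and $N\mu$ equal to $d^{3/4}$ times a sufficiently large polylogarithmic factor. Algorithm 1 then has error $\tilde O(1/(N\mu))$. Every fixed-threshold method has error $\tilde\Omega((N\mu)^{-2/3})$. The heavy records in the hard instances have linear losses, so their gradients never shrink.

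**Remark on growing $\mu_t$.** By optimizing a bound on the average squared gradient, Du et al. obtain $\mu_t\propto\sqrt{C_t}$. This decreases when $C_t$ decays, although their experiments favor growing $\mu_t$. Theorem 2 concerns the last iterate, and there a decaying $C_t$ together with a growing $\mu_t$ is near-optimal.

**Remark on subsampling.** The lower bounds for a single threshold also hold with Poisson sampling under the central-limit budget of Du et al. See Appendix A.7.

## 5 Related Work

**Noise and clipping schedules.** Wu et al. (2021), Hong et al. (2022) and Biccari and Song (2026) optimize the allocation of privacy across steps. Andrew et al. (2021) track a quantile of the gradient norms. Asi et al. (2022) shrink the threshold under interpolation, where the gradients themselves vanish. Joseph and Kulesza (2026) privately select one threshold for a heavy-tailed sum. We know of no earlier lower bound separating fixed from varying thresholds for arbitrary optimizers.

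**Heavy tails and geometry.** The trade-off (3) comes from private mean estimation (Barber and Duchi, 2014; Kamath et al., 2020), as does the first construction in Lemma 1. Rates for heavy-tailed convex optimization were obtained by Kamath et al. (2022), Asi et al. (2024) and, for pure privacy, Lowy (2026). In our notation, the known privacy terms for Gaussian mechanisms are $GD(\sqrt d/(N\mu))^{1/q}$ and, under strong convexity, $G^2\lambda^{-1}(\sqrt d/(N\mu))^{2/q}$. These are the cases of $R_*$ and $r_H$ in which $\Theta$ is a ball and $H=\lambda I$. Talwar et al. (2014) exploit the geometry of $\Theta$ for uniformly Lipschitz losses, and Asi et al. (2021) adapt to isotropic growth.

**Techniques.** The tree of exponential weights is algorithmic chaining (Cesa-Bianchi et al., 2017). Truncating differently at each level of a chain is classical in empirical process theory (Ossiander, 1987). Local entropy goes back to Le Cam (1973), and Neykov (2023) applies it to convex bodies. Corollary 2 uses the localization of Feldman et al. (2020); Menart and Nikolov (2025) give a related reduction for Lipschitz losses. Spending equal privacy on each dyadic range of remaining time parallels the step-decay schedule of Ge et al. (2019).

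## 6 Conclusions

Under a moment bound, different scales of one optimization problem need different clipping thresholds. Varying the threshold makes clipped gradient methods optimal among all GDP algorithms, up to logarithms. No bounded number of thresholds does so on every domain.

Our upper bounds use full batches. Algorithm 2 makes polynomially many queries but may need exponential computation. Algorithm 1 is efficient, but for nonquadratic losses its guarantee is local. We have not proved lower bounds for algorithms that satisfy only a single $(\epsilon,\delta)$ constraint.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.
- H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. arXiv:2108.02391, 2021.
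- H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. arXiv:2210.17070, 2022.
- H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. NeurIPS, 2024.
- R. F. Barber, J. Duchi. Privacy and statistical risk: formalisms and minimax bounds. Preprint, 2014.
- U. Biccari, Y. Song. When to spend privacy: optimal allocation in private learning. arXiv:2610.39954, 2026.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
- J. Du, S. Li, X. Chen, S. Chen, M. Hong. Dynamic differential-privacy preserving SGD. arXiv:2111.00173, 2021.
- V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
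- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule. NeurIPS, 2019.
- J. Hong, Z. Wang, J. Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. FAccT, 2022.
- M. Joseph, A. Kulesza. Privately clipping heavy-tailed data. arXiv:2610.36281, 2026.
- G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. COLT, 2020.
- G. Kamath, X. Liu, H. Zhang. Improved rates for differentially private stochastic convex optimization with heavy-tailed data. ICML, 2022.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. Ann. Statist., 1973.
- A. Lowy. Optimal rates for pure ε-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492, 2026.
- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
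- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Trans. Inf. Theory, 2023.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. Ann. Probab., 1987.
- K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417, 2014.
- X. Wu, L. Wang, I. Cristali, Q. Gu, R. Willett. Adaptive differentially private empirical risk minimization. arXiv:2110.07435, 2021.

## A Appendix

### A.1 Proof of Theorem 1(a)

There are $T\Lambda$ queries of cost $\bar\mu$, so the algorithm is $\mu$-GDP. All predictions lie in $\Theta$.

Fix a node $c$ at depth $j$ and a child $c^*$, and drop the subscript $j$. Let $w_t$ be the weights at $c$, and let $\bar g_t$ be the noiseless part of $\tilde g_t$. Put
$$
y_t(c')=p_t(c')-p_t(c),\qquad Z_t=\sum_{c'}w_t(c')e^{-\gamma\langle\tilde g_t,y_t(c')\rangle}.
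$$
Every descendant of $c$ is within $2\alpha$ of $c$, so $\|y_t(c')\|\le4\alpha$. Also $\sum_{c'}w_t(c')y_t(c')=0$ and $\|\bar g_t\|\le G$. Hoeffding's lemma and the Gaussian moment generating function give
$$
\mathbb E[Z_t\mid\text{past}]\le\exp\big(8\gamma^2\alpha^2(\sigma^2+G^2)\big).
$$
The update rule implies
$$
0\ge\log w_{T+1}(c^*)\ge-m-\gamma\sum_t\langle\tilde g_t,y_t(c^*)\rangle-\sum_t\log Z_t.
$$
The vectors $y_t$ are determined before the noise of round $t$ is drawn. Taking expectations and using Jensen's inequality,
$$
\frac1T\,\mathbb E\sum_t\langle\bar g_t,p_t(c)-p_t(c^*)\rangle
\le\frac m{\gamma T}+8\gamma\alpha^2(\sigma^2+G^2)
\le6\alpha\sqrt m\Big(\frac{2C\sqrt\Lambda}{N\mu}+\frac GN\Big).
$$
Replacing $\bar g_t$ by $\nabla L(\theta_t)$ adds at most $4\alpha G^kC^{1-k}$. If $\psi(m,C)<G$, then $C>G$, and hence
$$
\frac1T\,\mathbb E\sum_t\langle\nabla L(\theta_t),p_t(c)-p_t(c^*)\rangle\le18\sqrt\Lambda\,\alpha\,\psi(m,C). \tag{7}
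$$
If $\psi(m,C)=G$, then (7) holds because its left side is at most $4\alpha G$.

Fix a minimizer $\theta^*$. By maximality of the sets of children, some root-to-leaf path has its depth-$j$ node within $\alpha_j$ of $\theta^*$ for every $j$. Sum (7) along this path and use convexity of $L$. The risk is at most $36\Lambda^{3/2}R(\mathcal C)+GD/N$. Finally, (3) at $\alpha=D$ gives $R(\mathcal C)\gtrsim GD/N$. ∎

If the algorithm is run with parameter $G$ but (2) holds only with $\zeta G$, where $\zeta\ge1$, every term above grows by at most $\zeta^{\max\{k,2\}}$. We use this in A.5.

### A.2 Hiding a Vector

We use the following form of Fano's inequality. Let $(P_v)_{v\in\mathcal V}$ be laws, with $m=\log|\mathcal V|\ge\log2$. If some law $P_0$ satisfies $\mathrm{KL}(P_v\|P_0)\le m/6$ for all $v$, then every rule for guessing $v$ errs with probability at least $1/4$ for some $v$.

Otherwise, data processing and convexity would make the average divergence at least the binary divergence $\mathrm{kl}(\frac34\|e^{-m})$. This exceeds $0.13$ when $|\mathcal V|=2$, and it always exceeds $\frac34m-0.57$. The first bound for $|\mathcal V|=2$ and the second for $|\mathcal V|\ge3$ are larger than $m/6$.

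**Lemma 1.** *Let $\mathcal V$ be a finite subset of the unit ball, with $m=\log|\mathcal V|\ge\log2$. Consider a $\mathcal C$-clipped method, or any $\mu$-GDP algorithm, in which case set $\mathcal C=(0,\infty)$. Let $A=\psi_{\mathcal C}(m)$. There are $n_0\le N/2$, a number $a$ with $A\lesssim a\le G/8$, and vectors $z_1(v),\dots,z_{n_0}(v)$ satisfying*
$$
\frac1N\sum_iz_i(v)=av,\qquad\frac1N\sum_i\|z_i(v)\|^k\le\frac{G^k}2,
$$
*with the following property. Let $f_i(\theta)=-\langle z_i(v),\theta\rangle$ for $i\le n_0$, and let the other losses be arbitrary but independent of $v$. Then every rule for guessing $v$ from the output errs with probability at least $1/4$ for some $v$.*

*Proof.* Let $P_0$ be the output law when the first $n_0$ losses are zero.

*First construction.* Put
$$
n_0=\max\big\{1,\lfloor\min\{N/2,\sqrt{m/3}/\mu\}\rfloor\big\},\qquad a=\frac G8\Big(\frac{n_0}N\Big)^{1/q},\qquad z_i(v)=\frac{Na}{n_0}v.
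$$
The $k$-th moment is at most $(G/8)^k$. If $n_0\ge2$, then (1) gives $\mathrm{KL}(P_v\|P_0)\le m/6$. If $n_0=1$, then (1) and Pinsker's inequality put any two of the laws within total variation $1/2$. In both cases the guess errs with probability at least $1/4$ for some $v$. By (3), $a\gtrsim\psi_{(0,\infty)}(m)$. This settles the case of GDP algorithms.

*Second construction.* For a $\mathcal C$-clipped method, define $B\ge G$ by $G^kB^{1-k}=A/2$, and let
$$
j_0=\frac N4\Big(\frac G{2B}\Big)^k=2^{-k-2}N\Big(\frac A{2G}\Big)^q.
$$
If $j_0<1$, then $A\lesssim GN^{-1/q}$ and the first construction suffices.

Otherwise let $j=\lfloor j_0\rfloor$ and $n_0=2j$. Let $\hat v=v/\|v\|$, or any unit vector if $v=0$. Take $j$ of the $z_i(v)$ equal to $B(\hat v+v)$ and $j$ equal to $-B\hat v$. The $k$-th moment is at most $2j(2B)^k/N\le G^k/2$, and
$$
a=jB/N\in[2^{-k-4}A,\ 2^{-k-3}A].
$$
In a query with $C_t\le B$, these $2j$ clipped gradients cancel exactly. In a query with $C_t>B$, they shift the answer by at most $a$. For such a threshold,
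$$
A\le\psi(m,C_t)\le\frac A2+\frac{C_t\sqrt m}{N\mu},
$$
so $\sigma_t\ge A\mu/(\sqrt m\,\mu_t)$. The chain rule gives
$$
\mathrm{KL}(P_v\|P_0)\le\mathbb E\sum_t\frac{a^2m\mu_t^2}{2A^2\mu^2}\le\frac m6.\qquad∎
$$

### A.3 Proofs of Theorem 1(b,c) and Theorem 3

**Theorem 1(b,c).** Fix $\alpha$, and take a center $c$ and a separated set $\mathcal P$ attaining $m(\alpha)$. Apply Lemma 1 to $\mathcal V=\{(x-c)/\alpha:x\in\mathcal P\}$. Let
$$
\varphi(\theta)=\begin{cases}\|\theta-c\|^2/(2\alpha),&\|\theta-c\|\le2\alpha,\\ 2\|\theta-c\|-2\alpha,&\text{otherwise}.\end{cases}
$$
Give each remaining record the loss $\frac N{N-n_0}a\varphi$. Its gradient has norm at most $4a\le G/2$, so (2) holds.

For $v=(x-c)/\alpha$, the objective is convex and equals $a\|\theta-x\|^2/(2\alpha)$ plus a constant on $B(c,2\alpha)$. Its excess is therefore at least $a\alpha/32$ whenever $\|\theta-x\|\ge\alpha/4$. Guess the point of $\mathcal P$ nearest to the output. A wrong guess implies $\|\hat\theta-x\|\ge\alpha/4$, so the risk is at least $a\alpha/128\gtrsim\alpha\psi_{\mathcal C}(m(\alpha))$. Take the supremum over $\alpha$. ∎

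**Theorem 3.** Let $\Pi$ project onto the span of the first $n$ eigenvectors of $H$. By a volume argument, the unit ball of this space contains $2^n$ points with pairwise distances exceeding $1/2$. Apply Lemma 1 to them.

Give each remaining record the loss $\frac N{2(N-n_0)}\theta^\top H\theta$. Its gradient has norm at most $2\|H\theta\|\le2\|\nabla L(\theta)\|+2a$, so the dataset lies in $\mathcal Q(H)$. The excess loss is
$$
\tfrac12\|H^{-1/2}(H\theta-av)\|^2\ge\|\Pi H\theta-av\|^2/(2h_n).
$$
Guess the $v$ nearest to $\Pi H\hat\theta/a$. For some $v$, with probability at least $1/4$, the excess loss is
$$
\gtrsim\psi_{\mathcal C}(n)^2/h_n. \tag{8}
$$
For (a), combine (3) and (8) with $\operatorname{tr}H^{-q}\le(1+\log d)\max_nnh_n^{-q}$.

For (b), let $W=\max_nn/h_n\ge\operatorname{tr}H^{-1}/(1+\log d)$. Use (8) at $n=1$ and at the maximizing $n$. If either value of $\psi$ equals $G$, the bound is $\gtrsim G^2/Q$. Otherwise it is at least a constant times
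$$
\max\Big\{\frac{G^{2k}C^{2-2k}}\lambda,\ \frac{C^2W}{(N\mu)^2}\Big\}\ge G^2\lambda^{-1/k}\Big(\frac W{(N\mu)^2}\Big)^{1/q}.
$$
The right side is the geometric mean of the two terms with weights $1/k$ and $1/q$. ∎

### A.4 Proof of Corollary 1

The coordinates of a point of $\Theta$ beyond $n=\lceil(8/\alpha)^{2q}\rceil$ have norm at most $\alpha/8$. An $\alpha/2$-separated set thus stays $\alpha/4$-separated on the first $n$ coordinates. Hence $m(\alpha)\le n\log9\lesssim\alpha^{-2q}$.

For $d^{-1/(2q)}\le\alpha\le1$, the set $\Theta$ contains a ball of radius $\alpha$ and dimension $\lfloor\alpha^{-2q}\rfloor$. Hence $m(\alpha)\gtrsim\alpha^{-2q}$ in this range. With $s=1/(N\mu)$, these bounds give $R_*\asymp s^{1/q}$.

*Upper bound.* Let $\omega=s^{1/(qJ+q-1)}$, $r=\omega^J$ and $C_j=(\omega^{j-1}/r)^{q-1}$ for $1\le j\le J$. Scales $\alpha\le r$ contribute at most $r$ to $R(\mathcal C)$. Every other scale lies in some interval $[\omega^j,2\omega^{j-1}]$. Since $(q-1)(k-1)=1$, on this interval
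$$
\alpha C_j^{1-k}\le2r,\qquad \alpha C_js\sqrt{m(\alpha)}\lesssim sC_j\alpha^{1-q}\le s(\omega r)^{1-q}=r.
$$

*Lower bound.* Let $|\mathcal C|\le J$ and $r=KR(\mathcal C)$ for a large constant $K$, so that $r\ge s^{1/q}\ge d^{-1/(2q)}$. We may assume $r<1$. For each $\alpha\in(r,1]$, some $C\in\mathcal C$ satisfies $\alpha C^{1-k}\le r$ and $sC\alpha^{1-q}\le r$. Equivalently,
$$
\alpha^{q-1}\in[Cs/r,\ Cr^{q-1}].
$$
So at most $J$ intervals with endpoint ratio $r^q/s$ cover $(r^{q-1},1]$. This forces $(r^q/s)^J\ge r^{1-q}$, that is, $r\ge s^{J/(qJ+q-1)}$. ∎

### A.5 Proof of Corollary 2

Let $F$ be the population loss and $G_i=\sup_\Theta\|\nabla f_i\|$.

*Upper bound.* Split the data into $K=\Lambda+1$ batches of size $n=\lfloor N/K\rfloor$. If $n<2$, then $N$ is bounded and the claim is trivial. Fix $a_1\in\Theta$ and put $\lambda_j=2^{j-1}G/(D\sqrt n)$.

On batch $j$, run Algorithm 2 with unrestricted thresholds on the losses $f_i+\frac{\lambda_j}2\|\cdot-a_j\|^2$ over $\Theta_j=\Theta\cap B(a_j,G/\lambda_j)$. Call its output $a_{j+1}$, and call the exact empirical minimizer $x_j$. The batches are disjoint, so releasing $a_{K+1}$ is $\mu$-GDP.

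The regularized gradients have norm at most $G_i+G$, and the local entropy of $\Theta_j$ is at most that of $\Theta$. The note ending A.1 applies with $\mathbb E\zeta^k\le2^k$. By strong convexity,
$$
\mathbb E\tfrac{\lambda_j}2\|a_{j+1}-x_j\|^2\lesssim\Lambda^{5/2}R_*.
$$
Replacing record $i$ by an independent copy moves $x_j$ by at most $(G_i+G_i')/(\lambda_jn)$. By the replace-one identity, the expected generalization gap is at most $\mathbb E[G_i'(G_i+G_i')]/(\lambda_jn)\le2G^2/(\lambda_jn)$.

Since $F$ is $G$-Lipschitz, the minimizer of $F+\frac{\lambda_j}2\|\cdot-a_j\|^2$ over $\Theta$ lies in $\Theta_j$. Let $x_0$ minimize $F$. Conditioning on the earlier batches gives
$$
\mathbb EF(x_j)\le\mathbb E\big[F(x_{j-1})+\tfrac{\lambda_j}2\|x_{j-1}-a_j\|^2\big]+\frac{2G^2}{\lambda_jn}.
$$
Sum over $j$, and use $F(a_{K+1})-F(x_K)\le2G^2/\lambda_K$. The excess risk is $\lesssim GD/\sqrt n+\Lambda^{7/2}R_*$.

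*Lower bound.* The term $GD/\sqrt N$ is the classical nonprivate two-point bound for linear losses along a diameter.

For $R_*$, take $\mathcal V$ and $\varphi$ from A.3, with $m=m(\alpha)$. Let $p=\min\{\frac12,\sqrt m/(6N\mu)\}$ and $a=Gp^{1/q}/8$. Each loss is $-\frac ap\langle v,\theta\rangle$ with probability $p$, and $\frac a{1-p}\varphi$ otherwise. The moment assumption holds.

Condition on which records are linear. By (1) and convexity, the divergence from the case $v=0$ is at most $\frac{\mu^2}2((Np)^2+Np)\le m/6$. The population loss is $a(\varphi-\langle v,\cdot\rangle)$, so the argument of A.3 gives risk at least $a\alpha/128$. ∎

### A.6 Proof of Theorem 2

Privacy holds because $\sum_t\mu_t^2=\mu^2$. Note that $\Gamma\lesssim\ell$ and $\eta T\le(2\ell+2)/\lambda$. Put $e_t=\theta_t-\theta^*$, $A=I-\eta H$ and $\|x\|_H^2=x^\top Hx$. Then
$$
e_{t+1}=Ae_t-\eta(b_t+w_t+\xi_t),
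$$
where $b_t$ is the clipping bias and $w_t=\nabla L(\theta_t)-He_t$. Split $e_t=n_t+y_t$, where
$$
n_1=0,\qquad n_{t+1}=An_t-\eta\xi_t,\qquad y_{t+1}=Ay_t-\eta(b_t+w_t).
$$
Since $x(1-x)^{j-1}\le1/j$ on $[0,1]$,
$$
\eta\|HA^{j-1}\|\le1/j,\qquad\|H^{1/2}A^{j-1}\|\le(\eta j)^{-1/2}. \tag{9}
$$

**Step 1: the noise.** Write $C_t^2=Ku_t^{q-1}$ with $K=4G^{2q}r^{1-q}$, and let $S=\operatorname{tr}H^{-q}$. Then
$$
\sigma_t^2=\frac{4K\Gamma u_t^q}{\eta(N\mu)^2},\qquad\frac K{(N\mu)^2}\le\frac{4r}S,
$$
where the inequality uses $r\ge r_H$.

Set $u_{T+1}=0$. Each $n_t$ is a centered Gaussian vector. Its variance along an eigenvector of $H$ with eigenvalue $h$ is at most
$$
\frac{4K\Gamma}{(N\mu)^2}\,\eta\sum_{j\ge1}(1-\eta h)^{j-1}(u_t+\eta j)^q
\lesssim\frac{K\ell}{(N\mu)^2}\cdot\frac{u_t^q+h^{-q}}h.
$$
Summing over eigenvalues and using $S\ge\lambda^{-q}$ gives
$$
\mathbb E\|n_{T+1}\|_H^2\lesssim\ell r,\qquad\mathbb E\|n_t\|^2\lesssim\ell^{1+q}r\operatorname{tr}H^{-1}.
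$$
For $t\le T$ we have $u_t\ge1/Q$, so
$$
u_t^{1-q}\operatorname{tr}H^{1-q}\le Q^qS\le(N\mu)^2(rQ/G^2)^q.
$$
The same variance bound therefore gives
$$
\frac{\mathbb E\|Hn_t\|^2}{C_t^2}\lesssim\frac{\ell^2\operatorname{tr}H}{\lambda(N\mu)^2}+\ell\Big(\frac{rQ}{G^2}\Big)^q.
$$
A centered Gaussian vector $X$ satisfies $\|X\|^2\lesssim\log(e/\delta)\,\mathbb E\|X\|^2$ with probability at least $1-\delta$. Take a union bound and choose $c_0$ large in (6). With probability at least $1-\beta$,
$$
\|n_{T+1}\|_H^2\lesssim\ell^2r,\qquad\|n_t\|\le\nu\ \ (t\le T+1),\qquad\|Hn_t\|\le C_t/8\ \ (t\le T), \tag{10}
$$
where $\nu^2=c_1\ell^{2+q}r\operatorname{tr}H^{-1}$ for a constant $c_1$. We take $c_1$ large enough that $\nu\ge2\sqrt{r\eta T}$, and we work on the event (10).

For large $c_0$, condition (6) and $\operatorname{tr}H^{-1}\ge1/\lambda$ also give
$$
3\nu\le\rho,\qquad rQ\le G^2,\qquad C_T\ge16(1+\Gamma)G,\qquad36M\nu^2\sqrt{\eta T}\le\sqrt r. \tag{11}
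$$

**Step 2: the trajectory.** We prove by induction that
$$
\|e_t\|\le(1-\eta\lambda/2)^{t-1}\rho+3\nu\le2\rho\ \ (t\le T+1),\qquad\|\nabla L(\theta_t)\|\le C_t/4\ \ (t\le T). \tag{12}
$$
Suppose this holds at all times $s<t$. Then (5) and (4) give
$$
\|b_s\|\le G^k(C_s/2)^{1-k}=\sqrt{r/u_s}\le G,\qquad\|w_s\|\le\tfrac\lambda2\|e_s\|\le G.
$$
Hence
$$
\|y_{s+1}\|\le(1-\eta\lambda/2)\|y_s\|+\eta\sqrt{r/u_s}+\eta\lambda\nu/2.
$$
Since $\sum_s\eta\sqrt{r/u_s}\le2\sqrt{r\eta T}\le\nu$, unrolling proves the first part of (12). In particular $\|w_t\|\le G$.

By (9), $\|Hy_t\|\le G+2G\Gamma$. For $t\le T$, (10) and (11) then give
$$
\|\nabla L(\theta_t)\|\le C_t/8+2(1+\Gamma)G\le C_t/4.
$$

**Step 3: the last iterate.** We have
$$
\|y_{T+1}\|_H\le\|A^Te_1\|_H+\sum_t\eta\|H^{1/2}A^{T-t}\|\,(\|b_t\|+\|w_t\|).
$$
Because $r\ge G^2/(\lambda N^2)$, we have $\sqrt Q\rho\le\sqrt\kappa N\sqrt r\le e^\ell\sqrt r$. The first term is thus at most $\sqrt Q\rho e^{-2\ell}\le\sqrt r$. By (9), the terms in $b_t$ total at most $\sum_t\eta\sqrt r/u_t=\Gamma\sqrt r$.

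By (4) and (12),
$$
\|w_t\|\le\tfrac{\lambda\rho}2(1-\eta\lambda/2)^{2(t-1)}+18M\nu^2.
$$
Using $\|H^{1/2}A^{T-t}\|\le\sqrt Qe^{-\eta\lambda(T-t)}$, the first part contributes at most
$$
\sqrt Q\rho\cdot\tfrac{\eta\lambda T}2e^{-\eta\lambda(T-1)}\le(\ell+1)e^{-\ell}\sqrt r\le\sqrt r.
$$
By (9) and (11), the second part contributes at most $36M\nu^2\sqrt{\eta T}\le\sqrt r$.

Together with (10), this shows $\|e_{T+1}\|_H^2\lesssim\ell^2r$. Integrating (4) along a segment gives
$$
L(\theta_{T+1})-L(\theta^*)\le\tfrac12\|e_{T+1}\|_H^2+\tfrac M3\|e_{T+1}\|^3\le\|e_{T+1}\|_H^2\lesssim\ell^2r.\qquad∎
$$

### A.7 A Fixed Threshold with Poisson Sampling

Let step $t$ return $\sum_{i\in X_t}\mathrm{CL}(\nabla f_i(\theta_t);C)+\mathcal N(0,(C/\mu_t)^2I)$, where $X_t$ is a fresh Poisson sample with rate $p\ge1/N$. Assume the budget $p^2\sum_t(e^{\mu_t^2}-1)\le\mu^2$ of Du et al., and let $N$ exceed a constant. We recover Lemma 1 in two parts.

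*Noise.* The lemma holds for any $\mathcal V$ with $A=\min\{G,C\sqrt m/(N\mu)\}$. Take $a=A/8$, $n_0=\lfloor N/2\rfloor$ and $z_i=Nav/n_0$, and reveal the batches. The answer at step $t$ shifts by at most $3a|X_t|$, and $\mathbb E|X_t|^2\le2(pN)^2$. The total divergence is at most $9a^2N^2\mu^2/C^2\le m/6$.

*Bias.* The lemma holds for $\mathcal V=\{\pm e\}$, where $e$ is a unit vector, with $A=\min\{G,G^kC^{1-k}\}$. In the second construction we now have $B>C$. If $j_0\ge1$, the two datasets have the same multiset of clipped gradients at every point, so their output laws coincide. If $j_0<1$, then $A\lesssim GN^{-1/q}$ and $C\gtrsim GN^{1/k}$, so the noise construction applies.

The bias term is largest at the coarsest scale. For Theorem 1(b), apply the bias construction to the endpoints of a diameter of $\Theta$, and the noise construction at every scale. For Theorem 3(b), apply the bias construction at $n=1$ and the noise construction at the maximizing $n$. The arguments of A.3 then give both single-threshold lower bounds. ∎
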